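# A Short Proof of the Colombo–Goncharov–Mordukhovich Theorem on Minimal Time Projections

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider the minimal time problem in a reflexive Banach space with a closed target and a closed, bounded, convex dynamics $F$ such that $0\in\operatorname{int}F$. Colombo, Goncharov, and Mordukhovich proved that a point outside the target has exactly one minimal time projection if the minimal time function has there a Fréchet subgradient $x^*$ for which the support function of $F$ is Fréchet differentiable at $-x^*$. We derive this theorem from two elementary inequalities, one given by a needle variation and the other due to Šmulian. The proof uses no subdifferential formula, Minkowski gauge, or weak topology. It works in every Banach space, with finiteness of the minimal time in place of the interiority condition.

**Keywords** Minimal time function · Minimal time projection · Fréchet subgradient · Needle variation

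**Mathematics Subject Classification** 49J52 · 49K40 · 41A65 · 46B20

## 1 Introduction

The *minimal time problem* with constant dynamics asks how quickly a point $x$ can be steered to a target $C$ with a velocity chosen from a set $F$. Its value is

$$T(x):=\inf\{s>0\mid (x+sF)\cap C\ne\emptyset\}. \tag{1.1}$$

Our *standing assumptions* are that $X$ is a real Banach space, the *target* $C\subset X$ is nonempty and closed, and the *dynamics* $F\subset X$ is nonempty, closed, bounded, and convex. When $T(x)<\infty$, the points reached in the least time form the *minimal time projection*

$$\Pi(x):=C\cap\big(x+T(x)F\big). \tag{1.2}$$

If $F$ is the unit ball, these are the distance function and the metric projection.

The subject of this note is the main existence and uniqueness theorem of Colombo, Goncharov, and Mordukhovich [4, Theorem 3.3]:

> *Let $X$ be reflexive, $0\in\operatorname{int}F$, and $\bar x\notin C$. If $T$ has a Fréchet subgradient $x^*$ at $\bar x$ and the support function of $F$ is Fréchet differentiable at $-x^*$, then $\Pi(\bar x)$ consists of exactly one point.*

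For the distance function, results of this kind go back to Borwein and Giles [3, Lemma 6]. Borwein and Fitzpatrick [1] showed that a Fréchet subgradient at an exterior point has norm one and asymptotically norms every minimizing sequence; see also the survey [2, Section 1.2]. The proof in [4] follows the same pattern. It takes a subdifferential formula from He and Ng [7], bounds the subgradient along a minimizing sequence from both sides, and locates a weak limit of that sequence. It then obtains norm convergence from a characterization of strongly exposed points [10].

Later, Mordukhovich and Nam [9] studied subgradients of $T$ without the interiority condition. Ivanov and Thibault [8] gave a description of the projection set, and conditions for its nonemptiness, with a target function in place of a target set. Hantoute and Zakaryan [6] treated infimal convolutions in spaces that need not be reflexive.

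Our proof rests on a variation that *leaves the travel time unchanged*. We replace the velocity $u$ by another velocity $v$ during a short time $t$, and compensate by shifting the starting point by $t(u-v)$. A single use of the subgradient inequality then shows that nearly optimal velocities nearly maximize $-x^*$ over $F$. Differentiability of the support function makes these velocities a Cauchy sequence, and the theorem follows.

Both devices are classical. The first is the *needle variation* of Pontryagin's maximum principle [11]. The second is Šmulian's argument [12], which we give in full. The contribution is the shorter proof obtained by applying the needle variation directly to minimizing sequences. This proof needs neither reflexivity nor interiority, as long as $T(\bar x)<\infty$. We claim no priority for these weaker hypotheses, since we have not compared them with the full texts of [6, 8].

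Section 2 fixes the notation. Section 3 proves the theorem, together with the accompanying Theorem 3.1 and Corollary 3.2 of [4], and compares the argument with the earlier ones. Section 4 explains why two further criteria from [4] are not reproved. All numbered references to [4] concern its 2009 report version.

## 2 Definitions and Preliminaries

Throughout the paper we fix a point

$$\bar x\notin C\quad\text{with}\quad r:=T(\bar x)<\infty .$$

Since $C$ is closed and $F$ is bounded, $r>0$. A *minimizing sequence* is a sequence of pairs $(s_k,u_k)\in(0,\infty)\times F$ such that

$$\bar x+s_ku_k\in C\quad\text{and}\quad s_k\to r .$$

By (1.1), such sequences exist and satisfy $s_k\ge r$. Each point $\bar x+ru\in\Pi(\bar x)$ gives a *constant* minimizing sequence $(r,u)$.

A functional $x^*\in X^*$ is a *Fréchet subgradient* of $T$ at $\bar x$, written $x^*\in\widehat\partial T(\bar x)$, if for every $\eta>0$ there is $\delta>0$ with

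$$\langle x^*,h\rangle\le T(\bar x+h)-r+\eta\|h\|\quad\text{whenever }\|h\|\le\delta. \tag{2.1}$$

The *support function* and the *duality mapping* of $F$ are given, for $p\in X^*$, by

$$\sigma_F(p):=\sup_{v\in F}\langle p,v\rangle,\qquad \mathfrak J_F(p):=\{u\in F\mid\langle p,u\rangle=\sigma_F(p)\}.$$

For $\varepsilon>0$ put $\Pi(\bar x,\varepsilon):=C\cap(\bar x+(r+\varepsilon)F)$. The set $w\text{-}\operatorname{Lim\,sup}_{\varepsilon\downarrow0}\Pi(\bar x,\varepsilon)$ consists of the weak limits of sequences $y_k\in\Pi(\bar x,\varepsilon_k)$ with $\varepsilon_k\downarrow0$.

This setting contains that of [4]. Indeed, if $0\in\operatorname{int}F$, then $T$ is finite everywhere, and the gauge $\rho_F(z):=\inf\{s>0\mid z\in sF\}$ satisfies $\{\rho_F\le s\}=sF$ for $s>0$. Hence $\Pi(\bar x)$ and $\Pi(\bar x,\varepsilon)$ are the exact and approximate projections defined in [4] through $\rho_F$.

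## 3 Minimal Time Projection via Needle Variations

The first result requires no differentiability of $\sigma_F$.

**Theorem 3.1 (maximum condition along minimizing sequences).** *Let $x^*\in\widehat\partial T(\bar x)$. Then every minimizing sequence $(s_k,u_k)$ satisfies*

$$\gamma_k:=\sigma_F(-x^*)-\langle -x^*,u_k\rangle\to0 .$$

**Proof.** Let $d:=\operatorname{diam}F$. Given $\eta>0$, take $\delta$ from (2.1) and fix $t\in(0,r)$ with $td\le\delta$. For any $v\in F$ we have

$$\big[\bar x+t(u_k-v)\big]+\big[tv+(s_k-t)u_k\big]=\bar x+s_ku_k\in C .$$

The second bracket belongs to $s_kF$ by convexity, and so

$$T\big(\bar x+t(u_k-v)\big)\le s_k. \tag{3.1}$$

Thus (2.1) with $h=t(u_k-v)$ gives $t\langle x^*,u_k-v\rangle\le s_k-r+\eta td$. Dividing by $t$ and taking the supremum over $v\in F$, we get

$$0\le\gamma_k\le\frac{s_k-r}{t}+\eta d .$$

Now let $k\to\infty$ and then $\eta\downarrow0$. △

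The next statement recovers Theorem 3.1 and Corollary 3.2 of [4]. It is not needed for the main theorem.

**Corollary 3.2 (location of approximate and exact projections).** *For every $x^*\in\widehat\partial T(\bar x)$ we have*

$$w\text{-}\operatorname*{Lim\,sup}_{\varepsilon\downarrow0}\Pi(\bar x,\varepsilon)\subset\bar x+r\,\mathfrak J_F(-x^*), \tag{3.2}$$

$$\Pi(\bar x)=C\cap\big(\bar x+r\,\mathfrak J_F(-x^*)\big). \tag{3.3}$$

**Proof.** Let $y_k=\bar x+(r+\varepsilon_k)u_k\in C$ converge weakly to $y$, where $u_k\in F$ and $\varepsilon_k\downarrow0$. Then $u_k$ converges weakly to $u:=(y-\bar x)/r$, which lies in $F$ because closed convex sets are weakly closed. Theorem 3.1 gives $\langle -x^*,u\rangle=\sigma_F(-x^*)$, proving (3.2).

In (3.3), the inclusion "$\subset$" is Theorem 3.1 for constant sequences. The opposite one holds since $\mathfrak J_F(-x^*)\subset F$. △

We come to the main theorem.

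**Theorem 3.3 (existence and uniqueness of minimal time projection).** *Under the standing assumptions, let $\bar x\notin C$ and $r=T(\bar x)<\infty$. Suppose that $\sigma_F$ is Fréchet differentiable at $-x^*$ for some $x^*\in\widehat\partial T(\bar x)$. Then $\Pi(\bar x)$ consists of exactly one point, and $\bar x+s_ku_k$ converges to it in norm for every minimizing sequence $(s_k,u_k)$.*

**Proof.** Put $p:=-x^*$ and take a minimizing sequence $(s_k,u_k)$. Given $\eta>0$, differentiability at $p$ provides $\tau>0$ such that

$$\sigma_F(p+q)+\sigma_F(p-q)\le2\sigma_F(p)+\eta\tau\quad\text{whenever }\|q\|\le\tau .$$

For all such $q\in X^*$ and all indices $k,m$ it follows that

$$\langle q,u_k-u_m\rangle=\langle p+q,u_k\rangle+\langle p-q,u_m\rangle-\langle p,u_k+u_m\rangle\le\eta\tau+\gamma_k+\gamma_m .$$

Taking the supremum over $q$ yields

$$\|u_k-u_m\|\le\eta+\frac{\gamma_k+\gamma_m}{\tau}. \tag{3.4}$$

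Since $\gamma_k\to0$ by Theorem 3.1, the sequence $\{u_k\}$ is Cauchy. Its limit $\bar u$ satisfies $\bar u\in F$ and $\bar x+r\bar u\in C$, as both sets are closed. Hence $\bar x+r\bar u\in\Pi(\bar x)$.

Interlacing two minimizing sequences produces a third, so $\bar u$ is the same for all of them. Applying this to constant sequences shows that $\Pi(\bar x)=\{\bar x+r\bar u\}$. △

**Remark 3.4 (comparison with earlier proofs).**

**(i)** The proof in [4] works with points $y_k\in C$ such that $\rho_F(y_k-\bar x)\to r$. It has five steps.

- **(a)** Obtain $\sigma_F(-x^*)=1$ from [7, Theorem 4.2], and deduce an upper bound for $\langle x^*,\bar x-y_k\rangle$.
- **(b)** Obtain a lower bound by moving from $\bar x$ toward $y_k$, with step sizes adapted to the errors $\rho_F(y_k-\bar x)-r$.
- **(c)** Match the two bounds and normalize $y_k-\bar x$ by the gauge.
- **(d)** Extract a weak limit by reflexivity, and locate it by weak lower semicontinuity of the gauge.
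- **(e)** Pass to norm convergence by [10, Proposition 5.11].

Here the single variation (3.1) replaces (a)–(c), step (d) disappears, and the estimate behind (e) is proved as (3.4). Apart from the definitions, Theorem 3.3 uses only completeness and the formula $\|u\|=\sup_{\|q\|\le1}\langle q,u\rangle$.

**(ii)** The shortest earlier route known to us is to adapt the Borwein–Fitzpatrick argument [1] to gauges and then apply Šmulian's lemma. This also avoids (d), but it retains (a)–(c). It compares each of $\sigma_F(-x^*)$ and $\langle -x^*,u_k\rangle$ with the number $1$, using one variation that lengthens the trip and another that shortens it; for these variations see also [9, Propositions 3.2 and 3.4].

In (3.1) the two changes of time cancel, so the two quantities are compared directly with each other. The value of $\sigma_F(-x^*)$ is therefore never needed, and neither is any Lipschitz estimate for $T$. For *exact* projections, a maximum condition of this type appears in Hilbert spaces in Colombo and Wolenski [5, Theorem 3.3].

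## 4 On Criteria via the Target Set

Theorems 4.3 and 4.7 of the report [4] state two further criteria, for reflexive $X$ and $0\in\operatorname{int}F$. They assert in particular that $\Pi(\bar x)$ is a nonempty singleton if, for some $x^*\in\widehat\partial T(\bar x)$, one of the following holds.

- **(A)** Replacing $F$ by $\mathfrak J_F(-x^*)$ does not change $T(\bar x)$, and the support function of $C\cap(\bar x+K)$ is Gâteaux differentiable at $x^*$. Here $K$ is the closed convex cone generated by $\mathfrak J_F(-x^*)$.
- **(B)** The support function of $\overline{\operatorname{co}}\,\Pi(\bar x,\varepsilon)$ is Gâteaux differentiable at $x^*$, where $\varepsilon>0$.

We do not reprove these assertions, because they fail as stated. The sets of [4, Example 3.5] show this.

**Example 4.1 (Gâteaux conditions on the target do not ensure existence).** *In $X=\ell^2$ there are sets $F$ and $C$ satisfying the standing assumptions, with $0\in\operatorname{int}F$, for which* (A) *holds at $\bar x=0$ and* (B) *holds there for every $\varepsilon>0$, while $\Pi(0)=\emptyset$.*

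**Proof.** Let $\{e_n\}$ be the standard basis, and put

$$F:=\{x\mid\|x\|\le1,\ x_1\le\tfrac12\},\qquad c_n:=\Big(1+\frac2n\Big)\Big(\frac{e_1}2+\frac{e_n}4\Big),\qquad C:=\{c_n\mid n\ge2\}.$$

The set $C$ is closed, since its points are at least $1/4$ apart. We have $\rho_F(x)=\max\{\|x\|,2x_1\}$ and $\rho_F(c_n)=1+2/n$. Hence $T(0)=1$ and $\Pi(0)=\emptyset$. Moreover, $T(x)=\inf_n\rho_F(c_n-x)\ge1-2x_1$, so $x^*:=-2e_1\in\widehat\partial T(0)$.

The vectors $e_1/2+e_n/4$ with $n\ge2$ lie in $\mathfrak J_F(-x^*)$. Thus $C\subset K$, and replacing $F$ by $\mathfrak J_F(-x^*)$ preserves $T(0)$. Both $C$ and every $\Pi(0,\varepsilon)$ are sets of the form $D=\{c_n\mid n\ge m\}$. Since passing to the closed convex hull preserves support functions, it remains to show that each $\sigma_D$ is Gâteaux differentiable at $x^*$.

For $h\in\ell^2$ and $t>0$ we have

$$\frac{\sigma_D(x^*+th)-\sigma_D(x^*)}{t}=\sup_{n\ge m}\Big(\langle h,c_n\rangle-\frac{2}{nt}\Big).$$

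Since $\langle h,c_n\rangle\to h_1/2$, this supremum is at least $h_1/2$. Each fixed term tends to $-\infty$ as $t\downarrow0$, so the upper limit of the supremum is at most $\sup_{n\ge N}\langle h,c_n\rangle$ for every $N\ge m$. The quotient therefore tends to $h_1/2$, which is linear and continuous in $h$. △

## References

[1] Borwein, J.M., Fitzpatrick, S.: Existence of nearest points in Banach spaces. Canad. J. Math. **41**, 702–720 (1989)

[2] Borwein, J.M., Giladi, O.: Nearest points and delta convex functions in Banach spaces. Bull. Aust. Math. Soc. **93**, 283–294 (2016); arXiv:1510.04471

[3] Borwein, J.M., Giles, J.R.: The proximal normal formula in Banach space. Trans. Amer. Math. Soc. **302**, 371–381 (1987)

[4] Colombo, G., Goncharov, V.V., Mordukhovich, B.S.: Well-posedness of minimal time problem with constant dynamics in Banach spaces. Research Report 2009 #12, Department of Mathematics, Wayne State University. Journal version: Set-Valued Var. Anal. **18**, 349–372 (2010)

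[5] Colombo, G., Wolenski, P.R.: Variational analysis for a class of minimal time functions in Hilbert spaces. J. Convex Anal. **11**, 335–361 (2004)

[6] Hantoute, A., Zakaryan, T.: Subdifferentiation of the infimal convolution and minimal time problems. J. Convex Anal. **27**, 313–333 (2020)

[7] He, Y., Ng, K.F.: Subdifferentials of a minimum time function in Banach spaces. J. Math. Anal. Appl. **321**, 896–910 (2006)

[8] Ivanov, G.E., Thibault, L.: Infimal convolution and optimal time control problem III: minimal time projection set. SIAM J. Optim. **28**, 30–44 (2018)

[9] Mordukhovich, B.S., Nam, N.M.: Subgradients of minimal time functions under minimal requirements. J. Convex Anal. **18**, 915–947 (2011); arXiv:1009.1585

[10] Phelps, R.R.: Convex Functions, Monotone Operators and Differentiability. Lecture Notes Math., vol. 1364. Springer (1989)

[11] Pontryagin, L.S., Boltyanskii, V.G., Gamkrelidze, R.V., Mishchenko, E.F.: The Mathematical Theory of Optimal Processes. Interscience, New York (1962)

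[12] Šmulian, V.L.: Sur la dérivabilité de la norme dans l'espace de Banach. C. R. (Doklady) Acad. Sci. URSS **27**, 643–648 (1940)
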